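# Hierarchical Segmentation Problems

Claude

*Autonomous unpublished manuscript*

A segmentation problem asks for a partition of $n$ customers into $k$ segments, each served by its own solution of an underlying optimization problem. We ask how much is lost if the segmentations for different $k$ must be nested. The answer is a factor of $(1+o(1))\ln n/\ln\ln n$, and it does not depend on the underlying problem. One algorithm achieves this factor for every segmentation problem. The factor is necessary, with the same leading constant, for linear optimization over *every* domain of dimension at least $n$, for CATALOG SEGMENTATION, and for the variance explained by $k$-means. We also determine the extremes of the loss as a function of the dimension of a symmetric domain, and how much of it can be recovered with extra segments.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

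General Terms: Algorithms, Theory

Additional Key Words and Phrases: Market segmentation, hierarchical clustering, price of hierarchy

## 1. INTRODUCTION

A company has six customers, arranged in two rows and three columns. For each row it has an offer worth 3 per customer in that row, and for each column an offer worth 4 per customer in that column. An offer is worthless to everyone else. With two segments, each receiving one offer, the company should split by rows and earn 18. With three it should split by columns and earn 24. But if it has already organized itself by rows, and can only subdivide, then three segments earn 19. If it plans ahead for the columns, then two segments earn 16. We study how severe this conflict can become.

HIERARCHICAL SEGMENTATION. Given $n$ customers, find partitions $P_1,P_2,\ldots$, each refining the one before, so that $P_k$ has at most $k$ segments and is close in value to the best $k$-segmentation, for all $k$ at once.

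### Two Ways to Grow a Segmentation

In the framework of Kleinberg, Papadimitriou, and Raghavan [2004], there is a domain $\mathcal D$ of decisions, and customer $i$ is a function $f_i:\mathcal D\to\mathbf R$. The values of a segment $S$ and of a partition $P$ are
$$h(S)=\max_{x\in\mathcal D}\sum_{i\in S}f_i(x),\qquad \mathrm{val}(P)=\sum_{S\in P}h(S),$$
where we assume that the maxima are attained. We write $\mathrm{OPT}_k$ for the largest value of a partition into at most $k$ segments, and $\mathrm{OPT}_\infty=\sum_i h(\{i\})$.

Those authors observe that choosing $k$ decisions and choosing $k$ segments are equivalent, and they view the range of $k$ as a spectrum of degrees of aggregation. We will see that the equivalence fails for an enterprise that *moves along* this spectrum. Nested sets of decisions are cheap: the greedy algorithm in their Theorem 4.3 is within a constant factor of the optimum for every $k$. (Bienkowski et al. [2026] improve on the greedy constant for monotone submodular functions.) However, a new decision draws its customers from many old segments. Nested *partitions* are what one needs for a taxonomy of customers, or for a tree of business units.

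The *price of hierarchy* of an instance is the least $\rho$ for which some hierarchy has $\mathrm{val}(P_k)\ge\mathrm{OPT}_k/\rho$ for all $k$. So that ratios are meaningful, we assume throughout that
$$h(S)\ge 0\quad\text{for every } S.$$
This holds if utilities are non-negative. It holds for arbitrary utilities once they are measured as gains over a status quo decision.

Three classes of instances will concern us.

(a) *Linear instances over a compact $\mathcal D\subseteq\mathbf R^d$.* Here $f_i(x)=v_i\cdot(x-x_0)$, with $x_0$ in the convex hull of $\mathcal D$. The domain might consist of spanning trees, tours, or unit vectors.

(b) *Catalog segmentation.* A decision is a catalog of $r$ items, and $f_i$ counts those that customer $i$ likes.

(c) *Explained variance.* Customers are points $v_i$ with mean zero, and $f_i(x)=|v_i|^2-|v_i-x|^2$. Thus $\mathrm{val}(P)$ is the total sum of squares minus the $k$-means cost of $P$.

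### Hierarchical Clustering

For the classical metric clustering costs, nesting loses only a constant factor. This was shown for $k$-center by Dasgupta and Long [2005] and Charikar et al. [2004], and for $k$-median and $k$-means by Plaxton [2006]. Lin et al. [2010] give a general framework. The closest work to ours is that of Arutyunova and Röglin [2022], whose terminology we follow. They prove that the price is exactly $4$ for the discrete radius and $3+2\sqrt2$ for the radius and the diameter. Like ours, their hard instances have optimal partitions that cut across one another. In information theory, Equitz and Cover [1991] characterized when successive refinement loses nothing.

The constant upper bounds rest on the triangle inequality, which makes it safe to merge nearby clusters. Segmentation problems have no such property, and we know of no earlier bounds on their price of hierarchy.

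### Overview of the Results

Let $L(n)=\ln n/\ln\ln n$. In Section 2 we show that every instance has price at most $(1+o(1))L(n)$. The hierarchy is of the simplest kind, since each step peels one segment off the remaining customers. It can be built in polynomial time from the output of any approximation algorithm for ordinary segmentation.

In Section 3 we prove a lower bound of $(1-o(1))L(n)$ in each of the classes (a)–(c). In class (a) it holds for any prescribed domain of dimension at least $n$. It persists if the hierarchy may use a constant multiple of $k$ segments. Class (c) shows that no hierarchical method approximates the explained variance within a constant factor, although the unexplained variance can be so approximated.

In Section 4 we allow arbitrarily many customers, and fix a symmetric domain in $\mathbf R^d$. The worst price then lies between $(1-o(1))L(d)$ and $(\frac12+o(1))\ln d$. The $L_1$ ball attains the lower end, while the Euclidean ball and the cube $\{\pm1\}^d$ attain the upper end.

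In Section 5 we allow polynomially many segments. With $O(k^{1+\epsilon})$ segments the price is $(1+o(1))\epsilon^{-1}\ln(1/\epsilon)$ as $\epsilon\to0$. With $O(k^4)$ segments nothing is lost, and the exponent 4 is optimal.

## 2. A GENERAL ALGORITHM

We cannot reconcile the optimal segmentations of different sizes, so we let a few of them share the customers. A segmentation that receives a $1/m$ share can collect it from roughly a $1/m$ fraction of its segments. It therefore serves all $k$ in a range of ratio roughly $m$, and $m$ such ranges cover everything when $m^m\approx n$.

### 2.1 Sharing the Customers

Let $Q_1,\ldots,Q_m$ be partitions, which we call *levels*, with $|Q_t|\le k_t$. Level $t$ values customer $i$ at $u_t(i)\ge0$. Put $V_t=\sum_i u_t(i)$.

LEMMA 2.1. *Let $\epsilon>0$, and let $q_1,\ldots,q_m>0$ have sum at most $1-\epsilon$. There are $z_t(i)\ge0$ with $\sum_t z_t(i)\le1$ for each $i$, such that $\sum_i z_t(i)u_t(i)=q_tV_t$ and the support of $z_t$ meets at most $q_tk_t/\epsilon+m$ segments of $Q_t$.*

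PROOF. We treat the levels in turn. Just before step $t$, let $\lambda(i)$ be the unassigned fraction of customer $i$, and let $\tau=1-\sum_{s<t}q_s\ge\epsilon+q_t$. We maintain $\sum_i\lambda(i)u_s(i)=\tau V_s$ for all $s$. Consider the vectors $y\in[0,1]^{Q_t}$ satisfying
$$\sum_{S\in Q_t}y_S\sum_{i\in S}\lambda(i)u_s(i)=q_tV_s\qquad(s=1,\ldots,m).$$
The constant vector $q_t/\tau$ is feasible. A vertex minimizing $\sum_S y_S$ therefore has at most $q_tk_t/\epsilon$ coordinates equal to 1, and it has at most $m$ fractional coordinates. Set $z_t(i)=y_S\lambda(i)$ for $i\in S$. The equations give both the required value and the invariant for the next step. ∎

The next lemma is the rounding method of Shmoys and Tardos [1993], with the guarantee used for fair allocation by Bezáková and Dani [2005]. We include the short proof.

LEMMA 2.2. *There are disjoint sets $C_1,\ldots,C_m$, with $C_t$ contained in the support of $z_t$, such that $\sum_{i\in C_t}u_t(i)\ge q_tV_t-\max_i u_t(i)$.*

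PROOF. For each $t$, list the customers by decreasing $u_t$, and pour the amounts $z_t(i)$ in this order into slots of capacity 1. This gives a fractional matching of customers to slots that saturates all full slots. By Hall's theorem, an integral matching within its support does the same. Let $C_t$ be the customers matched to the full slots of level $t$. The customer matched to a slot is worth at least the fractional contents of the next slot. So we lose at most the contents of the first slot. ∎

### 2.2 The Peeling Algorithm

The algorithm has parameters $\epsilon>0$, an integer $j\ge1$, sizes $k_1,\ldots,k_m$, and *shares* $q_1,\ldots,q_m$ of sum at most $1-\epsilon$.

PEELING ALGORITHM.

(1) Let $Q_t$ be an optimal $k_t$-segmentation. Let $u_t(i)=\max(0,f_i(x))$, where $x$ is the decision for the segment of $Q_t$ containing $i$. Let $u(i)=\max_t u_t(i)$.

(2) Set aside the $j$ customers with largest $u(i)$, or all customers if there are fewer. Each forms a singleton *piece* of *worth* $u(i)$. Let $U$ be their total worth.

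(3) Apply Lemmas 2.1 and 2.2 to the other customers. For each $t$ and $S\in Q_t$, the customers of $C_t\cap S$ with $u_t(i)>0$, if there are any, form a piece of level $t$. Its worth is the sum of their values $u_t(i)$.

(4) Sort the pieces by decreasing worth. Let $P_k$ consist of the first $k-1$ pieces (all of them, if there are fewer) and one segment containing everyone else.

The pieces are disjoint, so this is a hierarchy, and $P_1$ is optimal. Let $W_k$ be the total worth of the pieces in $P_k$. The value of a piece is at least its worth, and the last segment has non-negative value. Hence $\mathrm{val}(P_k)\ge W_k$. Also $U\le jW_k$ for $k\ge2$.

Level $t$ has at most $\min(k_t,\ q_tk_t/\epsilon+m)$ pieces, and it loses at most $U/j$ in the rounding. The singletons make up this loss for any $j$ levels. That is, for any set $J$ of at most $j$ levels, the pieces of these levels together with the singletons have worth at least
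$$\sum_{t\in J}q_t\,(\mathrm{OPT}_{k_t}-U).\tag{1}$$

THEOREM 2.3. *For every $K$ with $\mathrm{OPT}_K>0$, the price of hierarchy is at most*
$$(1+o(1))\left(L(K)+\ln\frac{\mathrm{OPT}_\infty}{\mathrm{OPT}_K}\right),$$
*where $o(1)\to0$ as $K\to\infty$, uniformly over all instances. In particular, every instance with at most $n$ customers has price at most $(1+o(1))L(n)$.*

PROOF. Let $B$ be the expression in large parentheses, and write $L=L(K)$. Fix a small $\epsilon>0$; implied constants may depend on it. Put
$$j=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil,\qquad q=(1-2\epsilon)/B,\qquad R=\lfloor\epsilon L/2\rfloor.$$
We use three kinds of levels.

(i) For $1\le t\le\lceil\ln K/\ln R\rceil$, a level of size $R^t$ and share $q$. There are $(1+o(1))L$ of these.

(ii) For each integer $t$ with $-j<t\le\epsilon^{-1}\ln(\mathrm{OPT}_\infty/\mathrm{OPT}_K)$, a level of share $\epsilon q$. Its size is the least $k$ with $\mathrm{OPT}_k\ge e^{\epsilon t}\mathrm{OPT}_K$.

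(iii) Two levels of sizes $b$ and $b^2$, each of share $(b+j)q$. Here $b=\lceil\sqrt{2(jm+j+1)}\,\rceil$, and $m$ is the total number of levels.

Since $m=O(B)$, we have $b=O(\sqrt B)$. The shares thus sum to $(1+o(1))qB$, which is at most $1-\epsilon$ for large $K$. We claim that for all $k\ge2$,
$$W_k\ge q\big((1-2\epsilon)\mathrm{OPT}_k-jU\big).\tag{2}$$

First suppose $k\le b^2$. If $k\le b$, apply (1) to the level of size $b$, and keep the best one of at most $b+j$ pieces. If $k>b$, apply it to the level of size $b^2$, and keep the best $b$ of at most $b^2+j$ pieces. Either way we keep at least a $1/(b+j)$ fraction of the worth, so $W_k\ge q(\mathrm{OPT}_k-U)$.

From now on $k>b^2$, so that $j+jm+k/2\le k-1$. If $k\le K$, use the level of the first kind with $R^{t-1}<k\le R^t$. As $q\le1/L$, we have $qR^t/\epsilon\le k/2$. So (1) involves at most $k-1$ pieces, and again $W_k\ge q(\mathrm{OPT}_k-U)$.

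If $k>K$, choose $t\ge0$ with $e^{\epsilon t}\le\mathrm{OPT}_k/\mathrm{OPT}_K<e^{\epsilon(t+1)}$. Use the levels of the second kind indexed $t-j+1,\ldots,t$. Each has size at most $k$. For large $K$ we have $jq\le\frac12$, so (1) involves at most $j+jm+jqk\le k-1$ pieces. Since $\epsilon\sum_{l=0}^{j-1}e^{-\epsilon l}\ge1-e^{-\epsilon j}\ge1-\epsilon$, their worth is at least
$$\epsilon q\sum_{l=0}^{j-1}\big(e^{\epsilon(t-l)}\mathrm{OPT}_K-U\big)\ \ge\ q\big((1-\epsilon)e^{-\epsilon}\mathrm{OPT}_k-jU\big).$$
This proves (2).

Substituting $U\le jW_k$ gives
$$\mathrm{OPT}_k\le\frac{1/q+j^2}{1-2\epsilon}\,W_k=\frac{(1+o(1))B}{(1-2\epsilon)^2}\,W_k.$$
Since $\epsilon$ was arbitrary, the first statement follows. For the second, take $K=n$. ∎

When $K=n$, the levels of the second kind can be omitted. The algorithm then needs only $O(L(n))$ segmentations, together with linear programming and matching. If these segmentations come with decisions achieving a fraction $\beta$ of the optimum, the same proof gives $\mathrm{val}(P_k)\ge(1-o(1))\beta\,\mathrm{OPT}_k/L(n)$ for $2\le k\le n$.

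## 3. A MATCHING LOWER BOUND

In all our lower bounds, $\mu(S)$ is the fraction of the customers lying in $S$, and values are divided by the number of customers.

### 3.1 Competing Attributes

Customers will have $m$ *attributes* $A_1,\ldots,A_m$. Attribute $A_s$ is uniformly distributed on a set $\Omega_s$ of at least $k_s$ values. Segmenting by it takes $k_s$ segments and earns about $w_s$, where both $k_s$ and $w_s$ increase with $s$. The attributes cut across one another, as the rows and columns did in the introduction.

For a segment $S$, let $p_s(S)\in\mathbf R^{\Omega_s}$ have coordinates $\mu(S\cap\{A_s=\alpha\})$. Given a parameter $M$, call $\alpha$ *heavy* for $S$ if its coordinate exceeds $\mu(S)/M$. Each attribute has at most $M$ heavy values. Let $S^s$ be the set of customers in $S$ whose $s$th attribute is heavy for $S$. For a partition $P$, put $H_s(P)=\bigcup_{S\in P}S^s$. These are the customers for whom $P$ is able to exploit attribute $s$.

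LEMMA 3.1. *Suppose that each combination of values of $(A_s)_{s\in J}$ has measure at most $\delta$, and that $P$ refines each of the partitions $P^{(s)}$, $s\in J$. Then*
$$\mu\Big(\bigcap_{s\in J}H_s(P^{(s)})\Big)\le|P|\,M^{|J|}\,\delta.$$

PROOF. A segment of $P$ lies in a single segment of each $P^{(s)}$. Its customers in the intersection therefore show at most $M^{|J|}$ combinations of values. ∎

To realize attributes in an arbitrary domain we use the theorem of John [1948]. It states that if the unit ball is the ellipsoid of least volume containing a compact set $\mathcal D\subseteq\mathbf R^d$, then there are unit vectors $y_l\in\mathcal D$ and weights $c_l>0$ with
$$\sum_l c_ly_l=0,\qquad\sum_l c_l\,y_ly_l^{T}=I,\qquad\sum_l c_l=d.\tag{3}$$
If $\mathcal D=-\mathcal D$, at most $d(d+1)/2$ pairs $\pm y_l$ are needed.

LEMMA 3.2. *Let $a\ge2$ be an integer, and let $w_s=a^s$, $\eta=a^{-2m}$, $M=\eta^{-2}$. Suppose $k_1\ge2$ and $k_{s+1}\ge2k_s$. Take $|\Omega_s|=k_s$ in classes (a) and (c), and $|\Omega_s|=k_sa^{m-s}$ in class (b). In class (a), let $\mathcal D$ be any compact set of affine dimension at least $k_1k_m$. Whatever the joint distribution of the attributes, each class contains an instance with $\mathrm{OPT}_{k_t}\ge(1-4/\sqrt{k_1})\,w_t$ for all $t$, in which every partition satisfies*
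$$\mathrm{val}(P)\le\sum_{s=1}^m w_s\left(\min\Big\{\mu(H_s(P)),\ \sqrt{\mu(H_s(P))\,|P|/k_s}\Big\}+\eta\right).\tag{4}$$

PROOF. Put
$$\Phi_s(S)=\min\Big\{\mu(S^s),\sqrt{\mu(S^s)/k_s}\Big\}+\eta\,\mu(S).$$
By the Cauchy–Schwarz inequality, (4) follows if $h(S)\le\sum_s w_s\Phi_s(S)$ for all $S$.

The Euclidean norm of $p_s(S)$ is at most $\Phi_s(S)$. Indeed, its heavy coordinates sum to $\mu(S^s)$ and are each at most $1/k_s$. Its other coordinates sum to at most $\mu(S)$ and are each at most $\eta^2\mu(S)$.

*(a) Linear instances.* By an affine change of coordinates, assume that $\mathcal D$ is full-dimensional in $\mathbf R^d$ and that (3) holds. We take $x_0=0$.

We now use the argument of Dvoretzky and Rogers [1950]. By (3), for any subspace of dimension $i-1$, some $y_l$ has squared distance at least $1-(i-1)/d$ from it. Let $N=\sum_s k_s\le2d/k_1$. Inductively, we find unit vectors $x_1,\ldots,x_N\in\mathcal D$ and orthonormal vectors $e_1,\ldots,e_N$ with
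$$x_i\in\mathrm{span}(e_1,\ldots,e_i),\qquad x_i\cdot e_i\ge\sqrt{1-2/k_1}.$$
Index these vectors by the pairs $(s,\alpha)$, $\alpha\in\Omega_s$, in order of increasing $s$. Let $\bar e_s$ be the mean of the $e_{s,\alpha}$, and define
$$v_i=\sum_s w_s\,(e_{s,A_s(i)}-\bar e_s).$$
The linear map taking $e_{s,\alpha}$ to $e_{s,\alpha}-\bar e_s$ is an orthogonal projection, and $\mathcal D$ lies in the unit ball. Hence $h(S)\le\sum_s w_s|p_s(S)|$, as required.

For the optimum, offer $x_{t,\alpha}$ to the customers with $A_t=\alpha$. The terms of $v_i$ with $s>t$ contribute zero. The term $s=t$ contributes at least $w_t(1-\sqrt{2/k_1}-1/\sqrt{k_t})$. The terms with $s<t$ contribute at least $-\sqrt{2/k_1}\sum_{s<t}w_s\ge-\sqrt{2/k_1}\,w_t$. The total is at least $(1-4/\sqrt{k_1})w_t$.

*(b) Catalogs.* Let $r=a^m$. For each $s$ and $\alpha\in\Omega_s$, create a block of $w_s$ items liked by exactly the customers with $A_s=\alpha$. The blocks of attribute $t$ fit into $k_t$ catalogs, so $\mathrm{OPT}_{k_t}\ge w_t$.

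Now send any catalog to $S$, and consider its items belonging to attribute $s$. Those with heavy values earn at most $w_s\mu(S^s)$. They also earn at most $r/|\Omega_s|=w_s/k_s$, and hence at most the geometric mean of these two bounds. The others earn at most $r\eta^2\mu(S)\le\eta\mu(S)$. The total is at most $w_s\Phi_s(S)$.

*(c) Explained variance.* Take orthonormal vectors $e_{s,\alpha}$ and let $v_i=\sum_s\sqrt{w_s}\,(e_{s,A_s(i)}-\bar e_s)$. The best decision for a segment is its mean, so
$$h(S)\le\sum_s w_s|p_s(S)|^2/\mu(S)\le\sum_s w_s|p_s(S)|.$$
Segmenting by $A_t$ earns at least $w_t(1-1/k_t)$. ∎

In case (a) the vectors $v_i$ sum to zero. The value of a partition is therefore the same for every status quo $x_0$, and it equals the gain over the best unsegmented decision.

### 3.2 The Lower Bound

THEOREM 3.3. *Each of the following classes contains an instance with at most $n$ customers and price of hierarchy at least $(1-o(1))\ln n/\ln\ln n$:*

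(a) *linear instances over any given compact domain of affine dimension at least $n$;*

(b) *catalog segmentation;*

(c) *explained variance.*

*For any constant $C$, this remains true if $P_k$ may have $Ck$ segments. The $o(1)$ term does not depend on the domain.*

PROOF. Let $m$ be large. Choose powers of two $a\in[\ln m,2\ln m)$ and $R\in[ma^4,2ma^4)$. Put
$$\ell=\lceil m/\sqrt{\ln m}\,\rceil,\qquad k_t=R^{\ell+t-1},\qquad n_m=k_1k_m.$$
Then $\ln n_m=(1+o(1))m\ln m$. We take the largest $m$ with $n_m\le n$, so that $m=(1+o(1))L(n)$.

The customers are the $n_m$ polynomials over $\mathbf F_2$ of degree less than $\log_2n_m$. The numbers $|\Omega_s|$ in Lemma 3.2 are distinct powers of two, none exceeding $k_m$. Let $A_s$ be the residue modulo an irreducible polynomial of degree $\log_2|\Omega_s|$. Each $A_s$ is uniform. For $s<s'$ the moduli are coprime, so each pair of values of $(A_s,A_{s'})$ has measure at most
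$$\max\Big\{\frac1{k_sk_{s'}},\frac1{n_m}\Big\}\le\frac1{k_1k_{s'}}.$$

Take the instance of Lemma 3.2, and any nested partitions with $|P_k|\le Ck$. Write $H_{s,t}=H_s(P_{k_t})$, and let $\pi_s$ be the measure of $\bigcup_{t\le s+a}H_{s,t}$.

We first show that these unions are nearly disjoint. Let $s<s'$, $t\le s+a$ and $t'\le s'+a$. The finer of $P_{k_t}$ and $P_{k_{t'}}$ has at most $CR^ak_{s'}$ segments. By Lemma 3.1,
$$\mu(H_{s,t}\cap H_{s',t'})\le CR^aM^2/k_1.$$
Now $\ln(R^aM^2)=O(m\ln\ln m)$, while $\ln k_1\ge m\sqrt{\ln m}$. Inclusion–exclusion therefore gives
$$\sum_s\pi_s\le1+m^4CR^aM^2/k_1=1+o(1).\tag{5}$$

Next apply (4) to $P_{k_t}$. We bound the minimum by $\pi_s$ when $s\le t\le s+a$, by $1$ when $t>s+a$, and by $\sqrt{C\pi_sR^{t-s}}$ when $t<s$. Dividing by $w_t$ and summing over $t$, we get
$$\sum_{t=1}^m\frac{\mathrm{val}(P_{k_t})}{w_t}\le\sum_s\pi_s\sum_{i\ge0}a^{-i}+m\sum_{i>a}a^{-i}+\sum_s\sqrt{C\pi_s}\sum_{i\ge1}\Big(\frac a{\sqrt R}\Big)^i+m^2a^m\eta.$$
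By (5), the first term is at most $1+o(1)$. The second is $o(1)$ because $a\ge\ln m$. In the third, $\sum_s\sqrt{\pi_s}=O(\sqrt m)$ by (5), and $a/\sqrt R\le1/(a\sqrt m)$, so the term is $O(1/a)$. The last is $m^2a^{-m}=o(1)$.

Hence some $t$ has
$$\mathrm{val}(P_{k_t})\le(1+o(1))\,w_t/m\le(1+o(1))\,\mathrm{OPT}_{k_t}/m.\qquad∎$$

## 4. THE ROLE OF DIMENSION

When there are many more customers than dimensions, the shape of the domain begins to matter. Let $\mathcal D=-\mathcal D$ be a compact set spanning $\mathbf R^d$. Let $\rho(\mathcal D)$ be the supremum of the price of hierarchy over all instances $f_i(x)=v_i\cdot x$, with any number of customers.

THEOREM 4.1. *As $d\to\infty$, every such domain satisfies*
$$(1-o(1))\frac{\ln d}{\ln\ln d}\le\rho(\mathcal D)\le\Big(\frac12+o(1)\Big)\ln d.$$
*The lower bound is asymptotically attained by the $L_1$ ball. The upper bound is asymptotically attained by the Euclidean ball and by $\{\pm1\}^d$.*

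PROOF. The lower bound is Theorem 3.3 with $n=d$.

For the upper bound, change coordinates linearly so that (3) holds with at most $K=d(d+1)$ vectors, closed under negation. For every $v$ we have $\sum_l c_l(v\cdot y_l)^2=|v|^2$. Hence some $y_l$ has
$$v\cdot y_l\ge|v|/\sqrt d\ge\max_{x\in\mathcal D}v\cdot x/\sqrt d.$$
Thus $\mathrm{OPT}_\infty\le\sqrt d\,\mathrm{OPT}_K$, and Theorem 2.3 applies. For the $L_1$ ball we have $\mathrm{OPT}_\infty=\mathrm{OPT}_{2d}$, and we apply that theorem with $K=2d$.

It remains to prove the lower bound for the ball and the cube. We use the fact that they have room for very many nearly orthogonal decisions. Fix a small $\epsilon>0$ and put
$$m=\lfloor(\tfrac12-\epsilon)\epsilon^{-1}\ln d\rfloor,\qquad w_s=e^{\epsilon s},\qquad k_s=2d^{2(m+s)},\qquad M=\lfloor d/m\rfloor.$$
Give each attribute its own block of $M$ coordinates. Let $\Omega_s$ be a list of $k_s/2$ independent uniform vectors from $\{\pm1/\sqrt M\}^M$ in block $s$, together with their negatives.

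Let $z$ be the sum of a fixed non-empty set of at most $M$ entries of this list. The coordinates of $z$ in the block are independent, and each is $M^{-1/2}$ times a sum of at most $M$ independent signs. Their even moments are at most those of a standard Gaussian, so $E\,e^{|z|^2/4}\le2^{M/2}$. Thus
$$\Pr\big[\,|z|^2>8M\ln k_s\big]\le2^{M/2}k_s^{-2M}.$$
There are at most $k_s^M$ such sets. We may therefore fix the lists so that always $|z|\le\eta M$, where $\eta=\sqrt{8\ln k_m/M}=d^{-1/2+o(1)}$.

The customers are the elements of $\Omega_1\times\cdots\times\Omega_m$, with $v_i=\sum_s w_sA_s(i)$. Scale the cube by $1/\sqrt M$. For either domain,
$$h(S)\le\sum_s w_s\Big|\sum_{\alpha\in\Omega_s}p_s(S)_\alpha\,\alpha\Big|.$$
The heavy values contribute a vector of norm at most $\mu(S^s)$. The remaining coefficients, multiplied by $M/\mu(S)$, lie in $[0,1]$ and sum to at most $M$. They are thus a convex combination of indicator vectors of sets of size at most $M$. So the remaining values contribute norm at most $\eta\mu(S)$, and
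$$\mathrm{val}(P)\le\sum_s w_s\big(\mu(H_s(P))+\eta\big).$$
Segmenting by $A_t$ earns $w_t$ in either domain, since the other attributes average to zero in each segment.

Fix a hierarchy, and again write $H_{s,t}=H_s(P_{k_t})$. Lemma 3.1 gives
$$\mu(H_{s,t})\le\frac{k_tM}{k_s}\le\frac1d\quad(s>t),\qquad\mu(H_{s,t}\cap H_{s',t'})\le\frac{k_mM^2}{k_1^2}\le\frac1{d^2}\quad(s\ne s').$$
The measures $\pi_s=\mu(\bigcup_tH_{s,t})$ therefore sum to at most $1+o(1)$. Since $w_m\le d^{1/2-\epsilon}$,
$$\sum_t\frac{\mathrm{val}(P_{k_t})}{w_t}\le\frac{\sum_s\pi_s}{1-e^{-\epsilon}}+m^2w_m\Big(\frac1d+\eta\Big)\le\frac{1+o(1)}{1-e^{-\epsilon}}.$$
The price is thus at least $(1-o(1))(1-e^{-\epsilon})m$. Letting $\epsilon\to0$ gives $(\frac12-o(1))\ln d$. ∎

## 5. USING MORE SEGMENTS

By Theorem 3.3, a constant multiple of $k$ segments does not help. A power of $k$ does. Call a pair $(\theta,c)$ *achievable* if there is a constant $C$ such that every instance has nested partitions $P_1,P_2,\ldots$ with
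$$|P_k|\le Ck^c\quad\text{and}\quad\mathrm{val}(P_k)\ge\theta\,\mathrm{OPT}_k\quad\text{for all }k.$$

When partitions are overlaid, the logarithms of their sizes add. This suggests the geometric strategies used for online bidding [Chrobak et al. 2008], applied to $\ln k$. We run several staggered strategies on different groups of customers.

THEOREM 5.1. *For every rational $\theta\in(0,1]$, the pair $(\theta,c(\theta))$ is achievable, where $c(\theta)=(1+\theta)^{1+\theta}/\theta^\theta$. In particular, $(1,4)$ is achievable.*

PROOF. Write $\theta=p/g$ with positive integers $p\le g$. Put $\phi=1+1/\theta$ and $K_l=\lfloor\exp(\phi^{l/g})\rfloor$ for $l=1,\ldots,J$, where $J$ is large enough that $K_{J-p}\ge n$. Let $Q_l$ be an optimal $K_l$-segmentation, and let $u_l(i)$ be the utility, possibly negative, that it obtains from customer $i$.

There are $g$ groups, and $Q_l$ is associated with group $l\bmod g$. Call a fractional assignment of customers to groups *$j$-fair* if, for every $l\le j$, group $l\bmod g$ receives total $u_l$-value exactly $\mathrm{OPT}_{K_l}/g$. The uniform assignment is $J$-fair.

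We round it iteratively, in the manner of Beck and Fiala [1981]. For $j=J,J-1,\ldots,0$, freeze the customers already assigned integrally, and move to a vertex $x^j$ of the polytope of $j$-fair assignments that respect the frozen customers. Let $E_j$ be the set of customers split by $x^j$. There is one equation per customer and there are $j$ others, so $|E_j|\le j$. Moreover $E_j\subseteq E_{j+1}$, and the integral assignment $x^0$ agrees with $x^j$ outside $E_j$.

Define a partition $\Pi_j$ as follows. The customers of $E_j$ are singletons. The others are divided into groups by $x^0$, and each group is divided by the common refinement of its partitions $Q_l$ with $l\le j$. The $\Pi_j$ are nested, and
$$|\Pi_j|\le j+g\exp\Big(\phi^{j/g}\cdot\frac{\phi}{\phi-1}\Big).$$

For $k\le n$, let $l_0$ be the least index with $K_{l_0}\ge k$. Put $j=l_0+p-1$ and $P_k=\Pi_j$. For $k>n$, put $P_k=P_n$. We have $\phi^{(l_0-1)/g}\le\max(1,\ln k)$ and $\phi^{1+\theta}/(\phi-1)=c(\theta)$. Hence $|P_k|=O(k^{c(\theta)})$.

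The indices $l_0,\ldots,j$ belong to $p$ distinct groups. In the group of such an index $l$, we can earn $u_l(i)$ from each customer outside $E_j$. A customer in $E_j$ earns $h(\{i\})\ge\max(0,\max_l u_l(i))$, which covers its fractional contributions to all $p$ groups under $x^j$. The other segments have non-negative value. Since $x^j$ is $j$-fair,
$$\mathrm{val}(P_k)\ge\sum_{l=l_0}^{j}\mathrm{OPT}_{K_l}/g\ge\theta\,\mathrm{OPT}_k.\qquad∎$$

We now show that both ends of this trade-off are tight.

THEOREM 5.2. *As $\epsilon\to0$, the supremum of the $\theta$ for which $(\theta,1+\epsilon)$ is achievable is $(1+o(1))\,\epsilon/\ln(1/\epsilon)$.*

PROOF. As $\theta\to0$ we have $c(\theta)=1+(1+o(1))\,\theta\ln(1/\theta)$, so one direction follows from Theorem 5.1.

Suppose that $(\theta,1+\epsilon)$ is achievable with constant $C$. Let $m=\lceil\ln(1/\epsilon)/\ln(1+\epsilon)\rceil$; we show that $\theta\le1/m$. Choose $\gamma>1+\epsilon$ with $\gamma^{m-1}<1/\epsilon$. Apply Lemma 3.2, in any of the three classes, with independent attributes and $k_t=\lceil\exp(\Lambda\gamma^t)\rceil$.

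Keep $a$ fixed and let $\Lambda\to\infty$. With $H_{s,t}=H_s(P_{k_t})$, Lemma 3.1 gives
$$\mu(H_{s,t})\le\frac{CMk_t^{1+\epsilon}}{k_s}\to0\quad(s>t),\qquad\mu(H_{s,s}\cap H_{t,t})\le\frac{CM^2k_t^{\epsilon}}{k_s}\to0\quad(s<t).$$
By the first bound and (4), we have $\theta\le\mu(H_{t,t})+O(1/a)+o(1)$ for each $t$. By the second, $\sum_t\mu(H_{t,t})\le1+o(1)$. Thus $\theta\le1/m+O(1/a)$, and $a$ was arbitrary. ∎

THEOREM 5.3. *If $c<4$, then $(1,c)$ is not achievable, even for linear instances over $L_1$ balls.*

PROOF. Suppose that it is achievable with constant $C$. Let $m$ be large, and let $\Lambda$ be an integer with $2^\Lambda\ge2Cm^m$. Take independent attributes with $|\Omega_t|=k_t=2^{\Lambda t}$. Put $w_t=1-(2m)^{-t}$ and $v_i=\sum_{t=1}^m w_te_{t,A_t(i)}$, where the $e_{t,\alpha}$ are the coordinate vectors. Then $\mathrm{OPT}_{k_t}\ge w_t$.

For each segment of each $P_{k_t}$, fix an optimal decision of the form $e_{s,\alpha}$. It earns $w_s$ from the customers of the segment with $A_s=\alpha$, whom we call *served at level $s$*. It earns nothing from the rest.

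Let $\beta$ be the fraction of customers that $P_{k_t}$ does not serve at level $t$ or higher. Then $w_t\le(1-\beta)+\beta w_{t-1}$, so $\beta\le1/(2m)$. Hence at least half of the customers are served by $P_{k_t}$ at a level $\sigma(t)\ge t$ for every $t$. At least a fraction $1/(2m^m)$ of all customers share the same function $\sigma$.

For these customers, the segment in $P_{k_t}$ determines the earlier segments. It therefore determines $A_s$ for all $s$ in the set $I_t=\{\sigma(1),\ldots,\sigma(t)\}$. By independence, $1/(2m^m)\le Ck_t^c/\prod_{s\in I_t}k_s$, which gives
$$\sum_{s\in I_t}s\le ct+1.$$

Thus $\sigma$ is a strategy for online bidding, and we finish with the standard lower bound for that problem (see [Chrobak et al. 2008]). Let $b_0=0$, and let $b_{j+1}=\sigma(b_j+1)$ as long as $b_j<m$. The $b_j$ increase strictly, and their partial sums $T_j=b_1+\cdots+b_j$ satisfy $T_{j+1}\le cb_j+5$. In particular, the length of the sequence tends to infinity with $m$.

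Fix $c'\in(c,4)$. Since $b_j\ge j$, beyond an index depending only on $c'-c$ we have $T_{j+1}\le c'(T_j-T_{j-1})$. The ratios $r_j=T_{j+1}/T_j$ then satisfy
$$r_j\le c'(1-1/r_{j-1})\le\min\{c',\ (c'/4)\,r_{j-1}\}.$$
For large $m$ they eventually fall below 1, which is impossible. ∎

## 6. DISCUSSION AND OPEN PROBLEMS

Choosing decisions and choosing segments are the same problem for one value of $k$, but different problems across all values of $k$. An enterprise can always extend its menu of decisions at a constant loss. If it must also respect its earlier segments, then in the worst case it can do essentially no better than to dedicate each customer to one degree of aggregation. Our bounds are asymptotic, and we have not tried to optimize the lower-order terms.

Several questions remain. For HYPERCUBE SEGMENTATION with the Hamming overlap objective, a single policy already earns half of the optimum, so the price of hierarchy is at most 2. We do not know its exact value. Theorem 4.1 leaves open which geometric property of a symmetric domain places it between $\ln d/\ln\ln d$ and $\frac12\ln d$, and what the corresponding upper bound is without symmetry. We have determined the two ends of the trade-off in Section 5, but not the curve between them. Finally, our algorithm matches the worst-case price, and it would be interesting to approximate the best hierarchy for a given instance.
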